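\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\title{A Dichotomy and a Dense Hierarchy of Constant Time\\
Approximation Schemes for Hereditary Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hereditary packing problem is given by a set of items and a rule that says
which multisets of items fit in one bin. Single items fit, and deleting items
from a bin keeps it feasible. We determine for which such problems the minimum
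number of bins for a list of $n$ items can be estimated within $\eps n$ by
reading a constant number of items. There are only two cases, separated by a
combinatorial obstruction that we call a rigid array. Either a constant number
of uniform samples suffices for every $\eps>0$, or for some $\eps>0$ every
randomized algorithm needs $\Omega(n/\log n)$ queries.

When a bin holds at most $k$ items, for a constant $k$, the complexity is
governed by the largest number $d$ of rows in a rigid array. We give a scheme
with $\tilde O(d\,\eps^{-\max\{2,k-1\}})$ samples, which uses the rule only
through a feasibility test. For large $d$ and a small constant $\eps$, every
algorithm needs $\Omega(d/\log d)$ queries. The exponent of $1/\eps$ is optimal
for every $k\ge2$. Moreover, for $k\ge4$ and every real $\beta\in(2,k-1]$, some
NP-hard problem with at most $k$ items per bin has query complexity
$\tilde\Theta(\eps^{-\beta})$. As an application, bin packing with a bounded
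number of items per bin has a constant time approximation scheme under any
fixed number of matroid constraints and a $K_{t,t}$-free conflict graph, for
fixed $t$.
\end{abstract}

\section{Introduction}

In the bin packing problem, a list of $n$ numbers in $(0,1]$ has to be split
into as few groups of sum at most one as possible. Fernandez de la Vega and
Lueker~\cite{FL} gave a linear time asymptotic approximation scheme. Batu,
Berenbrink and Sohler~\cite{BBS} showed that weighted sampling allows the
optimum to be approximated in sublinear time. Beigel and Fu~\cite{BF} proved
that with uniform sampling and fixed accuracy the time is $n/s$ up to
logarithmic factors, where $s$ is the total size. This gives a dense hierarchy
of running times. If all sizes are at least a constant $\delta$, the time does
not depend on $n$~\cite{BBS,BF}. Beigel and Fu single out this case as a natural
NP-hard problem with a constant time approximation scheme, and they obtain
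constant space schemes for streams and sliding windows. Cormode and
Vesel\'y~\cite{CV} later gave streaming algorithms with a much better dependence
on the accuracy.

All these schemes round the items to a few types by linear grouping, which
needs a total order on the items. Many versions of the problem have no such
order. Items may be vectors, some pairs may be in conflict, or each bin may have
to be independent in a matroid. We ask which packing rules admit a constant time
approximation scheme, and how many samples it takes. We answer the first
question for every hereditary rule, with additive error $\eps n$. If a bin holds
at most $k$ items, the optimum is at least $n/k$, so this is a relative error of
at most $k\eps$.

The answer depends on one obstruction. Write some feasible bins as the rows of
an array, and give each column a weight. The array is \emph{rigid} if a row is
heavier than every feasible bin that takes at most one item from each row. We
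prove the following results.

\begin{itemize}
\item \emph{A dichotomy.} If rigid arrays of each fixed width and weight margin
have boundedly many rows, then the problem has a constant time scheme, given a
feasibility test. Otherwise $\Omega(n/\log n)$ queries are needed for some fixed
$\eps$. In particular, a problem that has a scheme with $n^{0.99}$ queries has
one with a constant number of queries. The bound $n/\log n$ is best possible.

\item \emph{A dimension.} Suppose that a bin holds at most $k$ items, and let
$d$ be the largest number of rows of a rigid array. Then
$\tilde O_k(d\,\eps^{-\max\{2,k-1\}})$ samples suffice. For large $d$ and small
constant $\eps$, $\Omega_k(d/\log d)$ queries are necessary. So whenever such a
problem has a constant time scheme, it has one with polynomially many samples in
$1/\eps$.

\item \emph{A dense hierarchy.} For $k\ge4$, every real $\beta\in(2,k-1]$ is the
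exact exponent of $1/\eps$ in the query complexity of some NP-hard problem with
at most $k$ items per bin. The case $\beta=k-1$ shows that our upper bound is
tight in $d$ and $\eps$ together, up to logarithmic factors.
\end{itemize}

Characterizations of constant query complexity are known for dense graph
properties~\cite{AFNS} and for sample based testing of Boolean
functions~\cite{BY}. The second is in terms of symmetry. It does not apply here,
since the optimum is always symmetric and the difficulty comes from the
unbounded set of possible items. For vector packing, Bansal, Eli\'a\v{s} and
Khan~\cite{BEK} proved a lower bound for algorithms that round to few types. Our
lower bounds hold for all algorithms. We know of no earlier characterization for
packing problems.

Our proofs use several known ideas. Bansal, Caprara and Sviridenko~\cite{BCS}
bound the optimum of a random sublist by a small family of weight functions.
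Kulik, Mnich and Shachnai~\cite{KMS} combine such families with iterative
randomized rounding, and our packing routine is a version of theirs. Those
papers build the family from the geometry of a particular problem. We build it
from the absence of rigid arrays alone. To do so we adapt the disambiguation
argument of Alon, Hanneke, Holzman and Moran~\cite{AHHM} to a one-sided form of
scale-sensitive shattering~\cite{ABCH}, and then use chaining~\cite{Dudley,Oss}.
For two items per bin, a related fact is that graphs without large induced
matchings have few maximal independent sets~\cite{BalasYu}. The lower bounds use
the moment matching method developed for counting distinct
elements~\cite{RRSS,VV,WY}, with interpolation nodes taken from the dual
polynomials for OR~\cite{Spalek,BT}.

Section~\ref{sec:model} gives the definitions and an overview.
Section~\ref{sec:cover} constructs the weight functions.
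Section~\ref{sec:main} states the main results, Theorems~\ref{thm:dich},
\ref{thm:dim} and~\ref{thm:hier}, and proves the general lower bound.
Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hier} the
hierarchy. Sections~\ref{sec:app} and~\ref{sec:stream} apply the results to
constrained bin packing and to streams.

\section{Models of Computation and Overview of Methods}\label{sec:model}

\begin{definition}\label{def:problem}\mbox{}
\begin{itemize}
\item A \emph{packing problem} $\Pi$ consists of a nonempty set $X$ of items and
a family of finite multisets over $X$, called \emph{feasible}. Every singleton
is feasible, and so is every submultiset of a feasible multiset.
\item $\Pi$ is \emph{$k$-bounded} if every feasible multiset has at most $k$
items. For any $\Pi$, the problem $\Pi_k$ keeps only the feasible multisets with
at most $k$ items.
\item For a list $L$ of items, $\Opt(L)$ is the least number of feasible
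multisets into which $L$ can be partitioned.
\end{itemize}
\end{definition}

The function $\Opt$ is monotone and subadditive, and one more item raises it by
at most one.

\medskip\noindent{\bf Query Model:} The algorithm knows $\Pi$ and the length $n$
of $L$. It may read entries of $L$ adaptively. Let $Q_\Pi(n,\eps)$ be the least
worst case number of queries of a randomized algorithm that, on every list of
length $n$, outputs a number within $\eps n$ of $\Opt(L)$ with probability at
least $3/4$. Let $Q_\Pi(\eps)=\sup_n Q_\Pi(n,\eps)$. Our algorithms read only
uniformly random positions. In time bounds, a feasibility test, a random draw
and an arithmetic operation each cost one unit.

\medskip\noindent{\bf Streaming and Sliding Window Models:} The items arrive one
at a time in arbitrary order. The list $L$ consists of all items so far, or of
the last $n$ items, respectively.

\begin{definition}\label{def:rigid}\mbox{}
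\begin{itemize}
\item An \emph{array} is a finite sequence of \emph{rows}. A row is a nonempty
sequence of items that form a feasible multiset. The positions of the array are
its \emph{cells}. Different cells may hold the same item. A set of cells is
feasible if the multiset of their items is.
\item A \emph{transversal} is a set of cells with at most one cell in each row.
\item For $\gamma>0$, an array is \emph{$(r,\gamma)$-rigid} if all rows have
length $r$ and there are $u_1,\dots,u_r\ge0$ with $\sum_c u_c\ge1+\gamma$ such
that every feasible transversal has weight at most $1$. Here a cell in column
$c$ has weight $u_c$.
\item $d(r,\gamma)$ is the supremum of the number of rows of an
$(r,\gamma)$-rigid array. The \emph{dimension} of $\Pi$ is
$\dim\Pi=\sup_{r,\gamma}d(r,\gamma)$.
\item For an integer $K\ge1$, an array is \emph{$K$-graded} if its cells can be
given nonnegative integer weights so that every row weighs $K+1$ and every
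feasible transversal weighs at most $K$. Let $D_r(K)$ be the supremum of the
number of rows of a $K$-graded array whose rows have length at most $r$.
\end{itemize}
\end{definition}

Deleting rows keeps an array rigid. A rigid array with at least one row has
$r\ge2$, since singletons are feasible.

\medskip\noindent{\bf Example 1:} Call a problem \emph{ordered} if the items have
real sizes and replacing an item by one of no larger size preserves feasibility.
Classical bin packing is ordered. Take a rigid array of a $k$-bounded ordered
problem. For each column, mark the $k$ rows with the smallest items in that
column. If some row is unmarked, its items can be replaced by items of no larger
size from the same columns and from distinct marked rows. This gives a feasible
transversal as heavy as a row, which is impossible. So the dimension is at most
$k^2$.

\medskip\noindent{\bf Example 2:} In two-dimensional vector packing, take the rows
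$\bigl((0.6+t,\,0.4-t),\,(0.4-t,\,0.6+t)\bigr)$ for distinct $t\in(0,0.05)$. No
two items of different rows fit together. With $u=(1,1)$ we get
$d(2,1)=\infty$.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item If $\Pi$ is $k$-bounded, every $(r,\gamma)$-rigid array is
$(r,k^{-k})$-rigid. Hence $\dim\Pi=\max_{r\le k}d(r,k^{-k})$.
\item For every $\Pi$, $D_r(K)\le\sum_{w=1}^r (K+2)^{w-1}d(w,1/K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, take a rigid array with at least one row, so $r\le k$.
The vectors $u\ge0$ that give each feasible transversal weight at most $1$ form
a polytope. Its constraints have integer coefficient vectors of norm at most
$k$. Take a vertex that maximizes $\sum_c u_c$. By Cramer's rule and Hadamard's
inequality, its coordinates have a common denominator at most $k^k$. Their sum
exceeds $1$, so it is at least $1+k^{-k}$.

For the second, a row of length $w$ in a $K$-graded array has one of at most
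$(K+2)^{w-1}$ weight vectors. After dividing the weights by $K$, the rows that
share one vector form a $(w,1/K)$-rigid array.
\end{proof}

\subsection{Overview of Our Method}

The algorithm packs a random sublist and scales up the number of bins. By
subadditivity, the result is not too small on average. The difficulty is to show
that the sample packs as well as the whole list, although it rarely contains two
items from the same optimal bin.

View the optimal bins that the sample meets as an array. If the sample has no
good fractional packing, linear programming duality gives a weight function that
is unusually heavy on the sample. There are too many dual solutions for a union
bound. We show that each of them lies below a member of a small family of
functions that give every row weight close to one. A union bound over this
family succeeds. Using all accuracies together gives the optimal exponent. The
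same family controls each step of a rounding process, and so yields an integral
packing.

For the lower bound we take random numbers of copies of the cells of a rigid
array. In one distribution, the cells of a row receive nearly equal numbers of
copies, so the list packs well. In the other, most items are the only item from
their row, so it packs badly. We match enough moments that a small sample cannot
tell the two apart.

\subsection{Probability Bounds}

We write $\log$ for the logarithm to base two. Subscripts in $O_k$ and
$\Omega_k$ show what the constants depend on. The notations $\tilde O$ and
$\tilde\Theta$ hide powers of $\log(2d/\eps)$. Besides the inequalities of
Markov, Chebyshev and Chernoff, we use the following standard facts; see
\cite{BLM} for the first three.

\begin{itemize}
\item[(P1)] (Hoeffding) If $Y$ has mean zero and lies in an interval of length
$b$, then $\E e^{sY}\le e^{s^2b^2/8}$ for all real $s$.
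\item[(P2)] If $\E\cosh(sY_i)\le e^{vs^2/2}$ for all $s$ and $i=1,\dots,N$, then
$\E\max_i|Y_i|\le\sqrt{2v\ln(2N)}$. This follows from Jensen's inequality and
$e^{s|y|}\le2\cosh(sy)$.
\item[(P3)] (Efron--Stein) If $Y$ is a function of independent variables and
$Y^{(i)}$ results from resampling the $i$-th one, then
$\mathrm{Var}\,Y\le\frac12\sum_i\E(Y-Y^{(i)})^2$.
\item[(P4)] (Doob) If $Y_1,\dots,Y_m$ are independent with mean zero, then
$\E\max_j|\sum_{i\le j}Y_i|\le2(\sum_i\E Y_i^2)^{1/2}$.
\end{itemize}

\section{Covering the Dual Solutions}\label{sec:cover}

This section contains the main step of the upper bound. Fix a packing problem
and an array with $m\ge1$ rows of length at most $r$. A nonnegative function $f$
on the cells is \emph{admissible} if its sum over every feasible set of cells is
at most $1$. In particular $f\le1$, and every row sum of $f$ is at most $1$.

\begin{lemma}\label{lem:cover}
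Let $K\ge1$ be an integer with $D_r(K)<\infty$, and let $W=1+m(K+2)^r$. There is
a family $\C_K$ of functions on the cells such that
\begin{enumerate}
\item every member of $\C_K$ has all row sums at most $1+r/K$;
\item every admissible function is pointwise at most some member of $\C_K$; and
\item $\ln|\C_K|\le(r+1)D_r(K)\ln^2W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H=\{\lfloor Kf\rfloor: f\text{ admissible}\}$. Each
$h\in\mathcal H$ has sum at most $K$ on every feasible set.

A \emph{pattern} is a set $I$ of rows together with a nonnegative integer
\emph{level} for each of their cells, such that the levels in each row of $I$
sum to $K+1$. A family $\G\subseteq\mathcal H$ \emph{shatters} the pattern if,
for every choice of one cell from each row of $I$, some member of $\G$ is at
least the level on all chosen cells. The empty pattern is shattered exactly when
$\G\neq\emptyset$. Let $\Sh_i(\G)$ be the set of patterns shattered by $\G$ with
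$I\subseteq\{i,\dots,m\}$.

\medskip\noindent{\bf Claim \ref{lem:cover}.1.}
$|\Sh_1(\mathcal H)|\le W^{D_r(K)}$.

\smallskip
Take a shattered pattern and a feasible transversal of its rows. Extend the
transversal to a choice of one cell in each row of $I$. Some $h\in\mathcal H$ is
at least the level on these cells, so the levels on the transversal sum to at
most $K$. Thus the rows of $I$ form a $K$-graded array, and $|I|\le D_r(K)$.
There are at most $W-1$ ways to choose a row and its levels. The claim follows.

\medskip
Let $\G\neq\emptyset$, let $c$ be a cell of row $i$, and let $\theta\ge0$ be an
integer. Put $\G_{c,\theta}=\{g\in\G:g(c)\ge\theta\}$. Call $(c,\theta)$
\emph{heavy} for $\G$ if
\[
|\Sh_{i+1}(\G_{c,\theta})|>\frac r{r+1}\,|\Sh_i(\G)|.
\]
Lowering $\theta$ preserves heaviness. A heavy pair has $\theta\le K$.

\medskip\noindent{\bf Claim \ref{lem:cover}.2.}
If $(c,\theta_c)$ is heavy for every cell $c$ of row $i$, then
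$\sum_c\theta_c\le K$.

\smallskip
Otherwise lower the $\theta_c$ until they sum to $K+1$. Let
$\Psi=|\Sh_i(\G)|$. Each of the at most $r$ sets $\Sh_{i+1}(\G_{c,\theta_c})$ is
a subset of $\Sh_i(\G)$ that misses fewer than $\Psi/(r+1)$ of its elements. So
their intersection has more than $\Psi/(r+1)$ elements. Add row $i$, with levels
$\theta_c$, to a pattern in this intersection. The new pattern is shattered by
$\G$: when cell $c$ is chosen in row $i$, a suitable function exists in
$\G_{c,\theta_c}$. Hence
$|\Sh_i(\G)\setminus\Sh_{i+1}(\G)|>\Psi/(r+1)$. Heaviness also gives
$|\Sh_{i+1}(\G)|>r\Psi/(r+1)$. Adding the two gives $\Psi>\Psi$, which proves
the claim.

\medskip
Given $h\in\mathcal H$, we construct a function $p$. Start with $\G=\mathcal H$
and treat the rows $i=1,\dots,m$ in order.
\begin{itemize}
\item Case 1. The pair $(c,h(c))$ is heavy for every cell $c$ of row $i$. Let
$p(c)$ be the largest $\theta$ with $(c,\theta)$ heavy. Leave $\G$ unchanged.
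\item Case 2. Otherwise, \emph{record} $i$ and the values of $h$ on row $i$. Let
$p=h$ on this row. Replace $\G$ by the set of its members that are at least $h$
on this row.
\end{itemize}
Then $p\ge h$. Every row sum of $p$ is at most $K$, by Claim~\ref{lem:cover}.2 in
Case 1 and by feasibility of the row in Case 2.

The function $h$ always stays in $\G$, so $|\Sh_i(\G)|\ge1$ throughout. This
number does not increase when we pass from row $i$ to row $i+1$. In Case 2 it is
multiplied by at most $r/(r+1)$, because the new family lies in some
$\G_{c,h(c)}$ with $(c,h(c))$ not heavy. By Claim~\ref{lem:cover}.1, at most
$(r+1)D_r(K)\ln W$ rows are recorded.

The records determine the successive families $\G$, and hence determine $p$.
There are at most $W-1$ possibilities for one record. So at most
$W^{(r+1)D_r(K)\ln W}$ functions $p$ arise. Let $\C_K$ consist of the functions
$(p+1)/K$. Since $Kf\le\lfloor Kf\rfloor+1$, all three statements hold.
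\end{proof}

Two covers of the same $f$ at neighboring accuracies need not be close to each
other, because $f$ may be far below both. The next lemma repairs this. For an
integer $J\ge1$ put
\begin{equation}\label{eq:gamma}
\Gamma=1+\sum_{j=1}^J2^{-j}\sqrt{D_r(2^j)}.
\end{equation}

\begin{lemma}\label{lem:chain}
Assume $\Gamma<\infty$. There are finite families $G_0,\dots,G_J$ of functions on
the cells such that
\begin{enumerate}
\item every $g\in G_j$ has values in $[0,\,2r2^{-j}]$;
\item $\sum_{j=0}^J2^{-j}\sqrt{\ln|G_j|}=O_r(\Gamma\,(J+\log m))$; and
\item for every admissible $f$ there are $g_j\in G_j$ such that
$\phi=g_0-g_1-\dots-g_J$ satisfies $\phi\ge f$ and has all row sums equal to
$1+r2^{-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build functions $\phi_0\ge\phi_1\ge\dots\ge\phi_J\ge f$ such that $\phi_j$ has
all row sums equal to $1+r2^{-j}$. Let $\phi_0$ equal $(1+r)/w$ on each row of
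length $w$. Then $\phi_0\ge1\ge f$.

Given $\phi_{j-1}$, choose $p_j\in\C_{2^j}$ with $p_j\ge f$. The function
$\min(\phi_{j-1},p_j)$ is at least $f$, and its row sums are at most
$1+r2^{-j}$. On each row, let $\phi_j$ be the unique point with sum $1+r2^{-j}$
on the segment from $\phi_{j-1}$ to $\min(\phi_{j-1},p_j)$.

Put $g_0=\phi_0$ and $g_j=\phi_{j-1}-\phi_j$ for $j\ge1$. Let $G_j$ be the set of
all $g_j$ that arise. For $j\ge1$, the function $g_j$ is nonnegative with row
sums $r2^{-j}$. This proves statements 1 and 3. The function $g_j$ is determined
by $p_1,\dots,p_j$. Therefore
\[
\sum_{j=0}^J2^{-j}\sqrt{\ln|G_j|}
\le\sum_{j=1}^J2^{-j}\sum_{i=1}^{j}\sqrt{\ln|\C_{2^i}|}
\le2\sum_{i=1}^J2^{-i}\sqrt{\ln|\C_{2^i}|},
\]
and statement 2 follows from Lemma~\ref{lem:cover}.
\end{proof}

\section{Main Results}\label{sec:main}

We now state the three main theorems. The proofs of the first two are completed
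in Section~\ref{sec:full}. The third is proved in Section~\ref{sec:hier}.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\Pi$ be any packing problem.
\begin{enumerate}
\item If $d(r,\gamma)<\infty$ for all $r$ and all $\gamma>0$, then
$Q_\Pi(\eps)<\infty$ for every $\eps>0$. Given a feasibility test, the running
time is also bounded independently of $n$.
\item Otherwise there is an $\eps>0$ with $Q_\Pi(n,\eps)=\Omega(n/\log n)$.
\end{enumerate}
\end{theorem}

The second bound cannot be improved. If a multiset is feasible exactly when all
its items are equal, then $\Opt$ is the number of distinct items. For infinite
$X$ this problem has $d(2,1)=\infty$. Valiant and Valiant~\cite{VV} estimate the
number of distinct items within $\eps n$ from $O_\eps(n/\log n)$ samples.

By Lemma~\ref{lem:basic}, a $k$-bounded problem is in the first case exactly when
its dimension is finite. Dimension zero means that no two items fit together,
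so that $\Opt(L)=n$.

\begin{theorem}[Dimension]\label{thm:dim}
Let $\Pi$ be $k$-bounded with $1\le d=\dim\Pi<\infty$.
\begin{enumerate}
\item For every $\eps\in(0,1)$ there is an integer
\[
q=O_k\!\left(d\,\eps^{-\max\{2,k-1\}}\log^6(2d/\eps)\right)
\]
with $Q_\Pi(\eps)\le40q$. Given a feasibility test, the algorithm runs in time
$q^{O(k)}$ on lists of length at least $q$.
\item If $d$ is large enough in terms of $k$, and $\eps\le k^{-k-1}/6$, then
$Q_\Pi(\eps)=\Omega_k(d/\log d)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dense hierarchy]\label{thm:hier}
Let $k\ge4$ and $d\ge1$ be integers, and let $\beta\in(2,k-1]$ be real. There is
a $k$-bounded packing problem $\Pi$ of dimension $\Theta(d)$, with a polynomial
time feasibility test and an NP-hard optimum, such that for all sufficiently
small $\eps$
\[
\Omega\!\left(\frac{d\,\eps^{-\beta}}{\log(2d/\eps)}\right)\le Q_\Pi(\eps)\le
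O\!\left(d\,\eps^{-\beta}\log^4(2d/\eps)\right).
\]
The constants and the threshold for $\eps$ depend only on $k$ and $\beta$.
\end{theorem}

For $k=2$ and $k=3$ the exponent $2$ in Theorem~\ref{thm:dim} is also optimal.
With items of sizes $1$ and $1/2$, estimating $\Opt$ amounts to estimating the
fraction of items of size $1$, which takes $\Omega(\eps^{-2})$
queries~\cite{CEG}.

The rest of this section proves the general lower bound. For
$N\in\mathbb Z_{\ge0}^r$ we write $|N|=\sum_cN_c$.

\begin{lemma}\label{lem:hard}
Fix an integer $r\ge2$ and $\xi\in(0,1)$. Let $\mu=\xi/(2r^2)$ and
$n(m)=\lfloor r\mu m-\sqrt m\log^2m\rfloor$. For all sufficiently large $m$ there
are two distributions of a vector $N\in\mathbb Z_{\ge0}^r$, called
\emph{balanced} and \emph{sparse}, with the following properties. All constants
depend only on $r$ and $\xi$.
\begin{enumerate}
\item Both are invariant under permuting coordinates. Both have $\E N_c=\mu$ and
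$\E|N|^2=O(\log^2m)$.
\item The balanced distribution has $\E[\max_cN_c-\min_cN_c]\le\xi\mu$.
\item The sparse distribution has $\E[\,|N|\cdot\one_{|N|\ge2}]\le\xi\mu$.
\item Take any packing problem and any array with $m$ rows of length $r$. Form a
random list by drawing a vector $N^i$ independently for each row $i$, and taking
$N^i_c$ copies of the item in cell $(i,c)$. Suppose the expected optima under
the two distributions differ by at least $\Delta\ge\sqrt m\log^3m$. Then
estimating $\Opt$ within $\Delta/3$ on all lists of length $n(m)$, with
probability $3/4$, takes $\Omega(m/\log m)$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\lceil2\log m\rceil$, $a=14r/\xi$ and $b=(r/\xi)^2$. Take the nodes
$V=\{0,1\}\cup\{aj^2:1\le j\le\ell\}$. For $x\in V$, let $w_x$ be proportional to
$1/\prod_{y\in V\setminus\{x\}}(x-y)$, scaled so that $w_0=1$. By Lagrange
interpolation, $\sum_xw_xx^s=0$ for $s=0,\dots,\ell$. The signs of the $w_x$
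alternate, so $w_1<0$. Also
\[
|w_{aj^2}|=\frac1{aj^2-1}\prod_{i\neq j}\frac{i^2}{|j^2-i^2|}
=\frac{2\,(\ell!)^2}{(aj^2-1)(\ell-j)!\,(\ell+j)!}\le\frac4{aj^2}.
\]
These bounds sum to less than $7/a=\xi/(2r)$.

Normalize the positive and negative parts of $w$ to probability distributions
$\nu_+$ and $\nu_-$. They have the same moments up to order $\ell$. The first
has $\nu_+(0)\ge1-\xi/(2r)$. The second is supported on nodes $x\ge1$.

For $\nu\in\{\nu_+,\nu_-\}$ define a random number $\theta$ as follows. It equals
$\theta_x=\mu+bx$ with probability $\nu(x)\mu/\theta_x$, and it equals $0$ with
the remaining probability. For every function $F$,
\begin{equation}\label{eq:bias}
\E[\theta F(\theta)]=\mu\sum_x\nu(x)F(\theta_x),
\end{equation}
where the value $\theta=0$ contributes nothing. So $\E\theta=\mu$, and the two
versions of $\theta$ have the same moments up to order $\ell+1$. Both are at most
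$\theta_{\max}=\mu+ab\ell^2$. Given $\theta$, let $N_1,\dots,N_r$ be independent
Poisson variables with mean $\theta$. The balanced distribution uses $\nu_-$, and
the sparse one uses $\nu_+$.

Statement 1 follows from $\E\theta^2\le\mu\theta_{\max}$. For statement 2,
equation~\eqref{eq:bias} gives
\[
\E[\max_cN_c-\min_cN_c]\le\sum_c\E|N_c-\theta|\le r\,\E\sqrt\theta
\le r\mu/\sqrt b=\xi\mu.
\]
For statement 3, it gives
\[
\E[\,|N|\cdot\one_{|N|\ge2}]=\E[r\theta(1-e^{-r\theta})]
\le r\mu\Bigl(r\mu+\frac\xi{2r}\Bigr)=\xi\mu.
\]

For statement 4, \emph{thin} the random list by keeping each entry independently
with probability $p=\ell/(4er\theta_{\max})=\Theta(1/\log m)$.

\medskip\noindent{\bf Claim \ref{lem:hard}.1.}
The two distributions of the thinned multiset have total variation distance at
most $1/m$.

\smallskip
Given $\theta$, the number of entries kept from a row is Poisson with mean
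$y=rp\theta\le\ell/(4e)$. Given this number, their columns are uniform and
independent, whatever $\theta$ is. The number equals $j$ with probability
$\sum_{i\ge0}(-1)^i\E[y^{i+j}]/(i!\,j!)$. The terms with $i+j\le\ell$ are the same
under both distributions. So the distance for one row is at most
\[
\sum_{s>\ell}\frac{2^s}{s!}\Bigl(\frac\ell{4e}\Bigr)^s\le\sum_{s>\ell}2^{-s}
\le m^{-2}.
\]
Summing over the rows proves the claim.

\medskip
By statement 1 and (P3), the length and the optimum of the random list have
variance $O(m\log^2m)$. With probability $1-o(1)$, both are within
$\sqrt m\log^2m$ of their means. In that case, order the list at random and let
$L$ be its first $n(m)$ entries. Then $\Opt(L)$ is within
$3\sqrt m\log^2m+1=o(\Delta)$ of the expected optimum. Hence the outputs of a
correct algorithm on $L$ under the two distributions have total variation
distance at least $1/2-o(1)$.

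Suppose the algorithm makes at most $pr\mu m/2$ queries. We may assume that it
never repeats a position. Since the order is random, the answers form a uniform
sample without replacement from the random list. By Chebyshev's inequality, the
thinned multiset has at least $pr\mu m/2$ entries with probability $1-o(1)$. When
it does, its entries in random order also form such a sample. So the output can
be simulated from the thinned multiset, up to distance $o(1)$. This contradicts
Claim~\ref{lem:hard}.1.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1]$, and define $n(m)$ as in Lemma~\ref{lem:hard} with
$\xi=\gamma/6$. Suppose $\Pi$ has an $(r,\gamma)$-rigid array with $m$ rows, where
$m$ is large enough in terms of $r$ and $\gamma$. Then
$Q_\Pi(n(m),\gamma/(6r))=\Omega_{r,\gamma}(m/\log m)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hard} to this array. The items from row $i$ fit in
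$\max_cN^i_c$ bins. So the balanced list has expected optimum at most
$(1+\xi)\mu m$.

In the sparse list, keep only the items from rows with $|N^i|=1$. A bin of such
items is a feasible transversal and has weight at most $1$. So the optimum is at
least their total weight. By symmetry and statement 3 of the lemma, each cell
supplies such an item with probability at least $(1-\xi)\mu$. The expected
optimum is therefore at least $(1+\gamma)(1-\xi)\mu m$.

The difference is at least $\Delta=(\gamma-3\xi)\mu m=\gamma\mu m/2$. Since
$n(m)\le r\mu m$, we have $\Delta/3\ge\gamma\,n(m)/(6r)$.
\end{proof}

\section{Randomized Offline Algorithm}\label{sec:alg}

\subsection{Packing a Random Sublist}

In this subsection the problem is $k$-bounded. For a set $S$ of positions of a
list, let $\LP(S)$ be the value of the configuration linear program
\begin{equation}\label{eq:lp}
\min\sum_Cx_C\quad\text{subject to}\quad\sum_{C\ni v}x_C=1\ \ (v\in S),
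\qquad x\ge0,
\end{equation}
where $C$ ranges over the nonempty feasible subsets of $S$. Subsets of feasible
sets are feasible, so replacing the equations by ``$\ge1$'' does not change the
value. By duality, $\LP(S)$ is the largest total weight of a nonnegative function
on $S$ that gives each feasible subset weight at most $1$. For $S\neq\emptyset$
we have $\LP(S)\ge\max\{1,|S|/k\}$.

\bigskip\noindent{\bf Algorithm Round-and-Resolve$(S)$}

\noindent Input: a set $S$ of positions and their items.

\noindent Output: a packing of $S$.

\noindent Steps:
\begin{enumerate}
\item While $S\neq\emptyset$:
\item \qquad Find an optimal solution $x$ of~\eqref{eq:lp}.
\item \qquad Choose one set $C$, each with probability $x_C/\LP(S)$.
\item \qquad Put $C$ in a new bin, and let $S:=S\setminus C$.
\end{enumerate}
{\bf End of Algorithm}

\bigskip
The algorithm takes time $(|S|+1)^{O(k)}$. Let $T(S)$ be the number of bins it
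uses. The array in the next lemma appears only in the analysis.

\begin{lemma}\label{lem:round}
Let the problem be $k$-bounded, let $r\le k$ and $J\ge1$, and assume that
$\Gamma$ in~\eqref{eq:gamma} is finite. Take an array with $m\ge1$ rows of length
at most $r$. Let $S$ be a random set of cells whose intersections with different
rows are independent. Assume that every cell of row $i$ lies in $S$ with the same
probability $\pi_i$. Then
\[
\E\,T(S)\le\sum_{i=1}^m\pi_i+r2^{-J}m
+O_k\!\left(\Gamma\sqrt m\,(J+\log m)^2\right).
\]
\end{lemma}

\begin{proof}
Write $T=T(S)$, so $T\le rm$. Let $S_t$ be the set that remains after $t$ steps.
For $t<T$, let $\lambda_t=\LP(S_t)$ and let $C_t$ be the set chosen from $S_t$.
Let $\pi$ be the function on the cells that equals $\pi_i$ on row $i$. Define
\[
\sigma_0=1,\qquad\sigma_{t+1}=\sigma_t(1-1/\lambda_t),\qquad
Z_t=\one_{S_t}-\sigma_t\pi,
\]
and let $Z_t=Z_T$ for $t>T$. With the families of Lemma~\ref{lem:chain}, put
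\[
Y=\sum_{j=0}^J\ \max_{g\in G_j}\ \max_{0\le t\le rm}|\langle g,Z_t\rangle|.
\]

\noindent{\bf Claim \ref{lem:round}.1.}
$\E Y=O_k(\Gamma\sqrt m\,(J+\log m))$.

\smallskip
Fix a function $g$ with values in $[0,b]$. The variable $\langle g,Z_0\rangle$ is
a sum of $m$ independent terms of mean zero, each in an interval of length $kb$.
For $t<T$,
\[
Z_{t+1}=(1-1/\lambda_t)Z_t+(\one_{S_t}/\lambda_t-\one_{C_t}).
\]
Given the past, each element of $S_t$ lies in $C_t$ with probability exactly
$1/\lambda_t$. So the inner product of $g$ with the last term has conditional
mean zero, and it lies in an interval of length $kb$. The factor $1-1/\lambda_t$
is in $[0,1]$ and is determined by the past. By (P1),
\[
\E[\cosh(s\langle g,Z_{t+1}\rangle)\mid\text{past}]
\le e^{s^2k^2b^2/8}\cosh(s\langle g,Z_t\rangle).
\]
This also holds for $t\ge T$. Hence
$\E\cosh(s\langle g,Z_t\rangle)\le e^{(r+1)ms^2k^2b^2/8}$ for all $t\le rm$. By
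(P2), the $j$-th term of $Y$ has expectation
$O_k\bigl(2^{-j}\sqrt{m\ln(2(rm+1)|G_j|)}\bigr)$. Statement 2 of
Lemma~\ref{lem:chain} now gives the claim.

\medskip\noindent{\bf Claim \ref{lem:round}.2.}
Let $\Lambda=(1+r2^{-J})\sum_i\pi_i$. Then $\lambda_t\le\sigma_t\Lambda+Y$ for all
$t<T$.

\smallskip
Take an optimal dual solution for $S_t$ and extend it by zero to all cells. The
result $f$ is admissible, since subsets of feasible sets are feasible. Let
$\phi\ge f$ be given by Lemma~\ref{lem:chain}. The function $\pi$ is constant on
rows, so $\langle\phi,\pi\rangle=\Lambda$. Thus
\[
\lambda_t=\langle f,\one_{S_t}\rangle\le\langle\phi,\one_{S_t}\rangle
=\sigma_t\Lambda+\langle\phi,Z_t\rangle\le\sigma_t\Lambda+Y,
\]
which proves the claim.

\medskip
Dividing by $\lambda_t$ gives $1\le(\sigma_t-\sigma_{t+1})\Lambda+Y/\lambda_t$.
The sizes $|S_t|$ strictly decrease and $\lambda_t\ge|S_t|/k$, so
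$\sum_{t<T}1/\lambda_t\le k(1+\ln(rm))$. Summing over $t<T$, we get
\[
T\le\Lambda+k(1+\ln(rm))\,Y.
\]
Take expectations, and use Claim~\ref{lem:round}.1 and $\sum_i\pi_i\le m$.
\end{proof}

\subsection{Full Constant Time Approximation Scheme}\label{sec:full}

\noindent{\bf Algorithm Estimate-Packing$(k,q,n,L)$}

\noindent Input: integers $k$ and $q$, and query access to a list $L$ of length
$n$.

\noindent Output: an estimate of $\Opt(L)$.

\noindent Steps:
\begin{enumerate}
\item If $n<q$, read $L$, find $\Opt(L)$ by exhaustive search, output it and
stop.
\item Let $B:=\lfloor n/q\rfloor$. Draw $s$ from the binomial distribution with
parameters $n$ and $1/B$.
\item If $s>40q$, output $0$ and stop.
\item Read a uniformly random set $S$ of $s$ positions.
\item Run Round-and-Resolve$(S)$ for the problem $\Pi_k$, and output
$B\cdot T(S)$.
\end{enumerate}
{\bf End of Algorithm}

\begin{lemma}\label{lem:scheme}
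Let $\Pi$ be a packing problem, $\eps\in(0,1)$, $\eta=\eps/20$, $r\le k$ and
$J=\lceil\log(r/\eta)\rceil$. Assume that every list $L$ of length $n$ has a
packing into at most $\Opt(L)+\eta n$ bins with at most $r$ items each. Assume
that $\Gamma$ in~\eqref{eq:gamma}, computed for $\Pi_k$, is finite. Then for some
\[
q=O_k\!\left(\Gamma^2\eps^{-2}\log^4(2\Gamma/\eps)\right),
\]
Estimate-Packing makes at most $40q$ queries, and its output is within $\eps n$
of $\Opt(L)$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
For all $m,q\ge1$ we have
$\sqrt m\,(J+\log m)^2=O\bigl((J+\log q)^2(q+m)/\sqrt q\bigr)$. This is clear for
$m\le q$. For $m=tq$ with $t\ge1$, it follows from $\sqrt t\,(1+\log t)^2=O(t)$.
So there is an integer $q\ge\eta^{-2}$ of the stated size for which
Lemma~\ref{lem:round} gives, for every $m$,
\begin{equation}\label{eq:linear}
\E\,T(S)\le\sum_i\pi_i+\eta m+\frac\eta2(q+m).
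\end{equation}

Assume $n\ge q$, and ignore step 3 for now. Then $S$ contains each position
independently with probability $\rho=1/B$. Its expected size $\bar q=\rho n$ lies
in $[q,2q)$.

Assign each position independently to one of $B$ parts. Each part is distributed
as $S$, so subadditivity gives
\begin{equation}\label{eq:low}
\rho\,\Opt(L)\le\E\,\Opt(S).
\end{equation}

Fix a packing of $L$ as in the assumption, and condition on which of its bins
meet $S$. These bins form an array for $\Pi_k$ with $m\le|S|$ rows. Their
intersections with $S$ are still independent. A cell of such a bin $i$ lies in
$S$ with probability $\pi_i=\rho/\Pr[\text{bin $i$ meets }S]$. When the
conditioning is removed, each bin of the packing contributes exactly $\rho$ to
the expectation of $\sum_i\pi_i$. So~\eqref{eq:linear}, which is trivial for
$m=0$, gives
\begin{equation}\label{eq:up}
\E\,T(S)\le\rho(\Opt(L)+\eta n)+2\eta\bar q=\rho\,\Opt(L)+3\eta\bar q.
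\end{equation}

By (P3), $\mathrm{Var}\,\Opt(S)\le\bar q\le(\eta\bar q)^2$. Also
$T(S)\ge\Opt(S)$. With~\eqref{eq:low} and~\eqref{eq:up}, this yields
\begin{align*}
\E|T(S)-\rho\,\Opt(L)|
&\le\E[T(S)-\Opt(S)]+\E|\Opt(S)-\E\,\Opt(S)|\\
&\qquad+\bigl(\E\,\Opt(S)-\rho\,\Opt(L)\bigr)\ \le\ 4\eta\bar q.
\end{align*}
So the output has expected error at most $4\eta n=\eps n/5$. By Markov's
inequality, the error exceeds $\eps n$ with probability at most $1/5$, and step 3
stops the algorithm with probability at most $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
For the first statement, let $\eps\in(0,1)$, $\eta=\eps/20$,
$r=\lceil1/\eta\rceil$, $J=\lceil\log(r/\eta)\rceil$ and $k=2^J+1$. Cutting the
bins of an optimal packing into pieces of at most $r$ items adds at most
$n/r\le\eta n$ bins.

For $K\le2^J$, an array that is $K$-graded for $\Pi_k$ is also $K$-graded for
$\Pi$. Indeed, the weights are integers. So a transversal of weight more than $K$
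has a subset of at most $K+1\le k$ cells with weight more than $K$. By
Lemma~\ref{lem:basic}, $\Gamma$ is finite, and Lemma~\ref{lem:scheme} applies.

For the second statement, let $d(r,\gamma)=\infty$. We may assume $\gamma\le1$.
Theorem~\ref{thm:lower} applies for every large $m$. Since $r\mu<1$, the numbers
$n(m)=\Theta(m)$ take every large integer value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Apply Lemma~\ref{lem:scheme} with $r=k$. By Lemma~\ref{lem:basic},
$D_k(K)=O_k(dK^{k-1})$. Since $2^J=O_k(1/\eps)$,
\[
\Gamma^2=O_k\Bigl(d\,\Bigl(\sum_{j=0}^J2^{j(k-3)/2}\Bigr)^2\Bigr)
=O_k\bigl(d\,\eps^{-\max\{0,k-3\}}\log^2(2/\eps)\bigr).
\]
This proves the first statement. By Lemma~\ref{lem:basic}, there is an
$(r,k^{-k})$-rigid array with $d$ rows for some $r\le k$. The second statement
follows from Theorem~\ref{thm:lower}.
\end{proof}

If the optimum of a $k$-bounded problem can be estimated from a constant number
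of samples, then a good packing can also be found, and the linear program is
nearly exact.

\begin{corollary}\label{cor:pack}
Let $\Pi$, $\eps$ and $q$ be as in statement 1 of Theorem~\ref{thm:dim}, and let
$L$ have length $n$.
\begin{enumerate}
\item If $n\ge q$, a packing of $L$ with at most $\Opt(L)+\eps n$ bins in
expectation can be found in expected time $n\,q^{O(k)}$, given a feasibility
test.
\item If $n\ge20q/\eps$, then $\Opt(L)\le\LP(L)+\eps n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, assign each position independently to one of
$\lfloor n/q\rfloor$ parts. Run Round-and-Resolve on each part and
use~\eqref{eq:up}.

For the second, let $x$ solve~\eqref{eq:lp} for $L$. Form an array from $q$
independent rows, where the set $C$ is drawn with probability $x_C|C|/n$. Let $S$
consist of one uniformly random cell from each row. Then $S$ holds $q$
independent uniform entries of $L$, and $\E\sum_i\pi_i=q\,\LP(L)/n$.
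By~\eqref{eq:linear}, $\E\,\Opt(S)\le q\,\LP(L)/n+2\eta q$. Replacing repeated
positions turns $S$ into a sample without replacement, and changes at most
$q^2/n$ entries in expectation. Split a random ordering of $L$ into
$\lfloor n/q\rfloor$ such samples and fewer than $q$ other items. This gives
$\Opt(L)\le\LP(L)+2\eta n+2q\le\LP(L)+4\eta n$.
\end{proof}

\section{A Dense Hierarchy of NP-Hard Problems}\label{sec:hier}

In this section we prove Theorem~\ref{thm:hier}. We start from a numerical
packing problem and add exceptional bins that exceed the capacity by one unit.
The density of the exceptions sets the exponent. All constants here depend only
on $k$ and $\beta$.

\subsection{The Construction}

\begin{lemma}\label{lem:points}
There is a constant $c_0$ such that for every sufficiently large $K$ some set
$P_K\subseteq\{K+1,\dots,2K\}^{k-1}$ has the following properties.
\begin{enumerate}
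\item $|P_K\cap(A_1\times\dots\times A_{k-1})|\le c_0t^\beta$ whenever all
$|A_c|\le t$.
\item Each number in $\{K+1,\dots,2K\}$ is the first coordinate of at least
$K^{\beta-1}/2$ and at most $2K^{\beta-1}$ points of $P_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta=k-1$, take all points. Otherwise let $\alpha=k-1-\beta>0$, and keep
each point independently with probability $K^{-\alpha}$. Let
$c_0=\max\{e^2,\,k+2,\,(k-1)/\alpha\}$.

It suffices to check products of $t$-subsets of $\{K+1,\dots,2K\}$ for
$1\le t\le K$. There are at most $(eK/t)^{(k-1)t}$ of them. Each contains
$t^\beta(t/K)^\alpha$ points in expectation. By the Chernoff bound, it contains
more than $c_0t^\beta$ points with probability at most
\[
\Bigl(\frac e{c_0}\,(t/K)^\alpha\Bigr)^{c_0t^\beta}\le e^{-c_0t}(t/K)^{(k-1)t}.
\]
So statement 1 fails with probability at most $\sum_{t\ge1}e^{-3t}<1/2$. Since
$K^{\beta-1}\ge K$, statement 2 fails with probability at most $2Ke^{-K/8}$.
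\end{proof}

Let $P$ be the union of the sets $P_K$ over all sufficiently large powers of two
$K$. Extend each $z\in P$ by the coordinate $z_k=1-\sum_{c<k}z_c$. For sets
$A_c$ of size at most $t$, put $t_K=\max_{c<k}|A_c\cap(K,2K]|$. The intervals
$(K,2K]$ are disjoint, so $\sum_Kt_K\le kt$. Hence
\begin{equation}\label{eq:product}
|P\cap(A_1\times\dots\times A_k)|\le\sum_Kc_0t_K^\beta\le c_0(kt)^\beta.
\end{equation}

An item of the problem $\Pi$ has a \emph{color} $c\in\{1,\dots,k\}$ and an integer
\emph{value}. It may also have a \emph{name} $(z,a)\in P\times\{1,\dots,d\}$, in
which case its value must be $z_c$. A multiset is feasible if
\begin{itemize}
\item it has fewer than $k$ items; or
\item it has exactly one item of each color, and total value at most $0$; or
\item it has exactly one item of each color, and all of them have the same name.
\end{itemize}
A multiset of the third kind is \emph{exceptional}. Its total value is $1$.
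Testing feasibility takes polynomial time and does not require knowing $P$.

\begin{lemma}\label{lem:rows}
Suppose the cells of an array for $\Pi$ have nonnegative weights that take at
most $t$ distinct values, and every row is heavier than every feasible
transversal. Then the array has $O(dt^\beta)$ rows.
\end{lemma}

\begin{proof}
Let the \emph{label} of a cell be its color together with its weight. There are
at most $kt$ labels. For each label, order the rows that contain it by the least
value of a cell with that label. Mark the first $k$ of these rows, or all of them
if there are fewer. When there is a $k$-th row, call its least value the
\emph{threshold} of the label. At most $k^2t$ rows are marked.

Take an unmarked row. The value of each of its cells is at least the threshold of
its label. Replace each cell by a cell with the same label and with value at most
the threshold, using distinct marked rows. This is possible because each label
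offers $k$ rows. The resulting transversal is as heavy as the row, so it is
infeasible. Hence the row has $k$ cells, one of each color, and their thresholds
sum to at least $1$.

So the row has total value at least $1$ and must be exceptional. Its total value
is then exactly $1$, and each of its values equals the corresponding threshold.
Each color has at most $t$ thresholds. By~\eqref{eq:product}, the unmarked rows
carry $O(dt^\beta)$ different names.

Finally, at most $k^2$ exceptional rows have any one name. Suppose there are
more. For each color, select the $k$ of them in which the cell of that color is
heaviest. Some row is not selected. Taking one cell of each color from distinct
rows selected for those colors, we get an exceptional transversal that is at
least as heavy as this row. This is a contradiction.
\end{proof}

\subsection{Query Complexity and NP Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
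The theorem follows from four claims.

\medskip\noindent{\bf Claim \ref{thm:hier}.1.} $\dim\Pi=\Theta(d)$.

\smallskip
The upper bound is Lemma~\ref{lem:rows} with $t=k$. For the lower bound, fix
$z\in P$ and take the $d$ exceptional rows named $(z,1),\dots,(z,d)$. A
transversal with one item of each color has total value $1$ and different names,
so it is infeasible. The array is therefore rigid with $u_c=1/(k-1)$.

\medskip\noindent{\bf Claim \ref{thm:hier}.2.}
$Q_\Pi(\eps)=O(d\,\eps^{-\beta}\log^4(2d/\eps))$.

\smallskip
Lemma~\ref{lem:rows} with $t=K+2$ gives $D_k(K)=O(dK^\beta)$. Since $\beta>2$, we
get $\Gamma^2=O(d\,\eps^{2-\beta})$. Apply Lemma~\ref{lem:scheme} with $r=k$.

\medskip\noindent{\bf Claim \ref{thm:hier}.3.}
$Q_\Pi(\eps)=\Omega(d\,\eps^{-\beta}/\log(2d/\eps))$ for small $\eps$.

\smallskip
Let $K$ be the largest power of two with $\eps\le1/(18k^4K)$. Take the array of
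all exceptional rows with names in $P_K\times\{1,\dots,d\}$, with color $c$ in
column $c$. It has $m=\Theta(dK^\beta)$ rows. Write $z^i$ for the values in row
$i$. By Lemma~\ref{lem:points}, at most $4m/K$ rows share one value $z^i_1$. We
apply Lemma~\ref{lem:hard} with $r=k$ and $\xi=1/(32k^3)$. Put
$\gamma=1/(2k^3K)$ and $M_i=\min_cN^i_c$.

\emph{The sparse list.} Give an item of value $v$ the weight $1/k+\gamma v$. All
values satisfy $|v|\le2kK$, so each weight is within $1/k^2$ of $1/k$. Thus a bin
that is not exceptional weighs at most $1$. An exceptional bin weighs $1+\gamma$,
and a packing has at most $\sum_iM_i$ of them. The expected total weight is
$(1+\gamma)\mu m$, and $\E M_i\le\xi\mu$. Hence
\begin{equation}\label{eq:sparse}
\E\,\Opt\ge(1+\gamma-\gamma\xi)\mu m\ge(1+3\gamma/4)\mu m.
\end{equation}

\emph{The balanced list.} Use $M_i$ exceptional bins for row $i$. This leaves
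$R^i_c=N^i_c-M_i$ copies of cell $(i,c)$. All $R^i_c$ have the same mean
$\tau=\mu-\E M_i\le\xi\mu$.

Let $Y_1,\dots,Y_m$ be independent $0$--$1$ variables with mean $\tau$. If
$Y_i=1$, open a bin with one slot of each color, with capacities
$z^i_1-1,z^i_2,\dots,z^i_k$. A slot accepts an item of its color whose value is
at most its capacity. The capacities sum to $0$, so every way of filling some of
the slots is feasible. The expected number of bins so far is $\mu m$.

By Hall's theorem, the number of remaining items of color $c$ that find no slot
is the maximum, over integers $v$, of the number of these items with value at
least $v$ minus the number of slots of color $c$ with capacity at least $v$. For
$c=1$ this difference is
\[
\sum_{i:\,z^i_1\ge v}(R^i_1-\tau)+\sum_{i:\,z^i_1>v}(\tau-Y_i)
+\tau\,|\{i:z^i_1=v\}|.
\]
The last term is at most $4\xi\mu m/K=\gamma\mu m/4$. If the rows are sorted by
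$z^i_1$, the first two terms are partial sums of independent variables of mean
zero. By (P4), their maxima have expectation $O(\sqrt m\log m)$. For $c\ge2$ both
sums run over $z^i_c\ge v$ and the last term is absent. Put each item without a
slot in its own bin. Then
\begin{equation}\label{eq:balanced}
\E\,\Opt\le(1+\gamma/4)\mu m+O(\sqrt m\log m).
\end{equation}

We have $\gamma m=\Omega(m^{1-1/\beta})$ and $\beta>2$. So for small $\eps$, the
bounds~\eqref{eq:sparse} and~\eqref{eq:balanced} differ by at least
$\Delta=\gamma\mu m/3\ge\sqrt m\log^3m$. Also
$\Delta/3\ge\gamma\,n(m)/(9k)\ge\eps\,n(m)$. Lemma~\ref{lem:hard} gives
$Q_\Pi(\eps)=\Omega(m/\log m)$, which proves the claim.

\medskip\noindent{\bf Claim \ref{thm:hier}.4.} Computing $\Opt$ is NP-hard.

\smallskip
In numerical three-dimensional matching we are given three lists of $s$ integers
with total sum $sH$. The question is whether they can be split into $s$ triples of
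sum $H$, each with one number from every list. This problem is
NP-complete~\cite{GJ}. Turn the lists into unnamed items of colors $1,2,3$, and
subtract $H$ from the values of color $3$. Add $s$ unnamed items of value $0$ in
every other color. The total value is $0$, so these items fit in $s$ bins exactly
when the triples exist.
\end{proof}

\section{Constant Time Schemes for Constrained Bin Packing}\label{sec:app}

By Theorem~\ref{thm:dim}, any proof that the dimension is finite gives a scheme
with polynomially many samples in $1/\eps$. Even an argument by Ramsey's theorem
is enough. We use this for constraints under which items of equal size are not
interchangeable. One such constraint, a partition matroid, was studied in the
polynomial time setting in~\cite{DKS}.

\begin{theorem}\label{thm:app}
Take a $k$-bounded ordered problem on a set $X$, $p$ loopless matroids on $X$, and
a simple graph on $X$ with no subgraph $K_{t,t}$. Let a multiset be feasible for
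$\Pi$ if it is feasible for the ordered problem, is independent in every matroid,
and contains no edge of the graph. (A multiset with a repeated item is
dependent.) Then $\dim\Pi$ is bounded in terms of $k,p,t$. Hence
$Q_\Pi(\eps)=O_{k,p,t}(\eps^{-\max\{2,k-1\}}\log^6(2/\eps))$.
\end{theorem}

\begin{proof}
Take a rigid array of width $r\le k$ with sufficiently many rows. Let
$\ell=\max\{k,t\}$. By Ramsey's theorem we may keep $2k\ell+1$ rows with the
following properties.
\begin{itemize}
\item The sizes in each column are nondecreasing or nonincreasing.
\item The items in each column are all equal or all distinct.
\item For a transversal of at most $k$ cells, the sequence of its columns, read in
row order, determines whether it is independent in each matroid. For two cells it
also determines whether they form an edge.
\end{itemize}
Let $i^*$ be the middle row. Choose disjoint blocks $I_1,\dots,I_r$ of $\ell$
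consecutive rows. Place $I_c$ before $i^*$ if column $c$ is nondecreasing, and
after $i^*$ otherwise. Let $X_c$ be the set of items in column $c$ of block $I_c$.
A \emph{selection} takes one cell from column $c$ of block $I_c$, for each $c$. It
is a transversal as heavy as a row. We show that it is feasible, which is a
contradiction.

Each item of a selection is no larger than the item of row $i^*$ in the same
column. So the selection is feasible for the ordered problem. All selections have
the same sequence of columns, so they agree on each of the other constraints.

Suppose that selections have an edge between columns $c$ and $c'$. If one of these
columns has all items equal, the edge also occurs inside a row, which is
impossible. Otherwise $X_c$ and $X_{c'}$ are completely joined and contain a
$K_{t,t}$.

Now fix one matroid. Suppose $X_c$ has rank $s<k$. Any $s+1$ cells of column $c$
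in block $I_c$ are dependent, and hence so are any $s+1$ cells of that column. So
$X_c$ spans the item in cell $(i^*,c)$. For a set $U$ of columns, the union
$\bigcup_{c\in U}X_c$ therefore has rank at least $k$, or spans $|U|$ independent
items of row $i^*$. In both cases its rank is at least $|U|$. Rado's
theorem~\cite{Rado} says that this condition guarantees an independent system of
distinct representatives of $X_1,\dots,X_r$. So one selection is independent, and
hence all are.
\end{proof}

The theorem covers classical bin packing with sizes at least $\delta$ and a planar
conflict graph. The condition on the graph cannot be dropped.

\begin{corollary}\label{cor:neg}
For two-dimensional vector packing, and for bin packing with conflicts given by
intersecting intervals, estimating $\Opt$ within $n/12$ takes $\Omega(n/\log n)$
queries. This holds even if all coordinates and sizes exceed $1/3$.
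\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to show that $d(2,1)=\infty$. For vectors
this is Example 2. For conflicts, let the row for $t\in(0,0.05)$ consist of an
item of size $0.6+t$ with interval $[0,1-t]$ and an item of size $0.4-t$ with
interval $(1-t,2]$. Two items in the same column conflict. The first item of row
$t$ and the second item of row $t'$ fit by size only if $t\le t'$. Their intervals
are disjoint only if $t\ge t'$. So no two items of different rows fit together.
\end{proof}

\section{Streaming and Sliding Window Approximation Schemes}\label{sec:stream}

Beigel and Fu~\cite{BF} pass from sampling to streams and sliding windows for
classical bin packing. The same step is available for every problem on the easy
side of the dichotomy.

\begin{theorem}\label{thm:stream}
Let $\Pi$ satisfy the first case of Theorem~\ref{thm:dich}, and let
$\eps\in(0,1)$. In both the streaming and the sliding window model, there is a
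randomized single pass algorithm that stores $O(q)$ items and counters, where $q$
does not depend on $n$. At any fixed time, it estimates $\Opt(L)$ within $\eps n$
with probability at least $3/4$. If $\Pi$ is $k$-bounded with positive dimension,
$q$ is as in Theorem~\ref{thm:dim}.
\end{theorem}

\begin{proof}
Estimate-Packing can be run from a uniform sample of $\min\{n,40q\}$ positions of
$L$, drawn without replacement. Such a sample can be maintained with $O(q)$ items
and counters, by reservoir sampling for a stream~\cite{Vitter}, and by the method
of Braverman, Ostrovsky and Zaniolo for a window of fixed length~\cite{BOZ}.
\end{proof}

\section{Conclusions}

Rigid arrays are the only obstacle to estimating the optimum of a hereditary
packing problem within $\eps n$ from a constant number of samples. When they are
present, almost linearly many queries are needed. When they are absent and a bin
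holds at most $k$ items, one algorithm serves all such problems, and the exponent
of $1/\eps$ is at most $\max\{2,k-1\}$.

Two questions remain open. Our upper and lower bounds in terms of the dimension
differ by logarithmic factors. Also, the classification does not cover relative
error on lists with $\Opt(L)=o(n)$. It would be interesting to know which rules
with unbounded bins allow about $n/\Opt(L)$ samples, as classical bin packing
does~\cite{BF}.

\end{document}
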